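\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\HH}{{\cal H}}
\newcommand{\EE}{{\cal E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Empirical margins plus dimension: a two-sided generalization formula
for convex combinations of classifiers trained with random weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Margin bounds for a classifier $f\in{\rm conv}(\HH)$ are one-sided and depend
on the size of the base class $\HH$. We study classifiers that minimize a smooth
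convex margin cost plus a strongly convex penalty, which may be very weak, when
the examples carry independent random weights from a suitable law. For every data
distribution, the expectation of a Lipschitz margin loss, such as the ramp loss,
is shown to \emph{equal} its empirical value plus a dimension term, up to a
Bernstein type error with explicit constants. The dimension term is a weighted sum
of leverages and is computed from one fit. No assumption is made on the
VC-dimension or the entropy of $\HH$. If the data are separable with a margin and
the method, suitably tuned, returns a $d$-term vote over a finite class, its error
is $O((d+\log n)/n)$ with an absolute constant. For Bayesian bootstrap weights we
find, up to logarithms, the weakest penalty for which the formula is consistent.
Without small weights no such formula holds.
\end{abstract}

\noindent
{\it AMS subject classification}: primary 62G05, secondary 62H30, 60G55\\
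{\it Keywords and phrases}: generalization error, margin, effective dimension,
leverage, random weights, Poisson process, regularized boosting\\
{\it Abbreviated Title}: Margins Plus Dimension

\section{Introduction}

Suppose that $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are drawn independently from a
distribution $P$ on $S\times\{-1,1\}$, and let $P_n$ be their empirical
distribution. A function $f:S\to\Reals$ classifies $x$ by the sign of $f(x)$. Its
\emph{margin} on $(x,y)$ is $yf(x)$ and its \emph{generalization error} is
$P\{yf\le0\}$. Boosting and other voting methods look for $f$ in the symmetric
convex hull ${\rm conv}(\HH)$ of a base class $\HH$.

Schapire, Freund, Bartlett and Lee \cite{SFBL} bounded the error of such a
classifier by means of its empirical margins (see also \cite{Breiman,KP02}).
Koltchinskii, Panchenko and Lozano \cite{KPL} added a second ingredient, the
approximate dimension $d(f;\Delta)$. This is the number of terms that must be
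removed from the convex combination to leave total weight at most $\Delta$. In the
form given in \cite{KP05}, their result says that for a VC-class $\HH$, with
probability at least $1-e^{-t}$, every $f\in{\rm conv}(\HH)$ satisfies
\begin{equation}\label{kpl}
P\{yf\le0\}\le C\inf_{\delta,\Delta}\Bigl[P_n\{yf\le\delta\}
+\frac{d(f;\Delta)}{n}\log\frac n\delta
+\Bigl(\frac\Delta\delta\Bigr)^{\frac{2\alpha}{\alpha+2}}n^{-\frac2{\alpha+2}}
+\frac tn\Bigr],
\end{equation}
where $C$ and $\alpha<2$ depend on $\HH$.

The aims of \cite{KPL} went beyond an upper bound. Its authors wanted a quantity
that \emph{follows} the error of a learning algorithm, and their experiments
suggested that the constants should be moderate. They conjectured that trained
classifiers lie in a small part of the hull, and pointed out that this part cannot
be named in advance. They also asked for a notion of dimension that decreases when
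base classifiers are close to each other on the training data.

Koltchinskii and Panchenko \cite{KP05} addressed the last request with upper bounds
based on variances and clustering. Worst case margin bounds are by now well
understood; see Larsen and Schalburg \cite{LS}, H{\o}gsgaard \cite{Hog}, and
da Cunha, Larsen and Zou \cite{CLZ}. These bounds are attained on some
distributions, but they do not tell whether they are attained on the one at hand.
They also all involve the size of $\HH$. A bound that is uniform over the hull must
do so, because a single function chosen from a rich class can fit pure noise.

In this paper we give up uniformity and obtain an approximate equality. Let
$\hat f$ minimize a smooth convex margin cost, such as the exponential cost of
AdaBoost, plus a penalty with strong convexity constant $\tau>0$. Give the examples
independent random weights, from a law that extends down to zero in the way
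specified in Section 2. For a margin loss $\varphi$ such as the ramp we prove that
\begin{equation}\label{informal}
P\varphi(y\hat f)=P_n\varphi(y\hat f)+\frac{D_\varphi}{n}
\pm\mbox{(a Bernstein type error)}.
\end{equation}
Here $D_\varphi$ is a weighted sum of the \emph{leverages} $d_i\in[0,1]$ of the
examples. The plain sum $D=\sum_id_i$ is a dimension of the kind requested in
\cite{KPL}. For a sparse vote it is at most the rank, on the sample, of the base
classifiers in use. For an entropy penalty it is the effective rank of their
covariance matrix.

Formula (\ref{informal}) holds for every $P$ and every $n$, and the size of $\HH$
does not appear in it. With log-uniform weights its error depends on $\tau$ only
through $\log(1/\tau)$. Because the formula is two-sided, no valid upper bound on
$P\varphi(y\hat f)$ can improve on it by more than its error term. This includes the
bound that one would get by knowing in advance a small class containing $\hat f$.

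There are three restrictions. The result concerns the minimizer, and does not cover
AdaBoost stopped after finitely many rounds. The equality concerns a Lipschitz loss,
whose expectation lies between $P\{y\hat f\le0\}$ and $P\{y\hat f<\delta\}$ in the case
of the ramp. Finally, some weights must be small. A vanishing fraction of them is
enough, but we show that they cannot be dispensed with.

Several earlier results equate overfitting with a dimension. Stein's formula
\cite{Stein} and its second order version \cite{BZ} do so for Gaussian noise and a
fixed design. Approximate leave-one-out formulas \cite{RM} and the exact asymptotics
of boosting \cite{LiSur} are proved under distributional assumptions on the features.
Stability bounds \cite{BE} are distribution-free, but they are one-sided and need
$\tau\to\infty$ in our normalization. The closest work is the scenario theory of Campi
and Garatti \cite{GC,CG}. Under a nondegeneracy condition, they show that the
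probability that a new example changes the solution is close to the fraction of
training examples on which the solution depends. This is two-sided and
distribution-free, and it covers hinge type costs. For the exponential or the logistic
cost, however, every example typically changes the solution, so both quantities equal
one. Our theorem replaces the count by a sum of fractional leverages.

The proof combines a counting argument, of the type used in scenario theory and by
Clarkson and Shor \cite{CS}, with a change of variables that depends on the whole
sample. Such changes of variables, and the determinants they produce, are familiar
from anticipative Girsanov theorems \cite{Ramer,Privault}. The new point is that
shifting the weight of each example according to its fitted margin amounts to replacing
the cost by another nearly convex cost. The shift is therefore one-to-one, however
unstable the learning problem may be.

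Section 2 states the results and Section 3 proves them. Section 4 computes the
dimension for several learning algorithms and compares it with $d(f;\Delta)$.

\section{Empirical margins and effective dimensions: main results}

Let $S$ be a standard Borel space. Let $\Lambda$ be a convex set and let
$\lambda\mapsto f_\lambda$ be an affine map from $\Lambda$ into the measurable
functions on $S$. Let $\Omega:\Lambda\to[0,\infty)$ be a penalty such that, for some
$\tau>0$ and all $\lambda,\lambda'\in\Lambda$, $r\in[0,1]$,
\begin{equation}\label{sc}
\Omega((1-r)\lambda+r\lambda')\le(1-r)\Omega(\lambda)+r\Omega(\lambda')
-\frac\tau2\,r(1-r)\|f_\lambda-f_{\lambda'}\|_\infty^2 .
\end{equation}
The main example is $f_\lambda=\int h\,\lambda(dh)$, where $\lambda$ is a probability
measure on a class $\HH$ of $[-1,1]$-valued functions, and
$\Omega(\lambda)=\tau\KL(\lambda\|\pi)$ for a prior $\pi$. Others are given in Section 4.

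Let $\ell\in C^2(\Reals)$ be a cost with $\ell'<0<\ell''$. Given weights
$w\in(0,\infty)^n$, put
\begin{equation}\label{erm}
\hat\lambda\in\mathop{\rm argmin}_{\lambda\in\Lambda}
\Bigl[\sum_{i=1}^nw_i\,\ell(Y_if_\lambda(X_i))+\Omega(\lambda)\Bigr],\qquad
\hat f:=f_{\hat\lambda},\qquad m_i:=Y_i\hat f(X_i).
\end{equation}
The sum is not divided by $n$. We assume that the minimum is always attained and that
$\hat f(x)$ is jointly measurable in $x$, the data and the weights. By (\ref{sc}), the
function $\hat f$ is unique.

By Lemma \ref{lem} below, the margins are locally Lipschitz in $w$. So for almost every
$w$ we can define the \emph{leverages} and the \emph{effective dimension}
\begin{equation}\label{dim}
d_i:=\frac{w_i\,\ell''(m_i)}{|\ell'(m_i)|}\,\frac{\partial m_i}{\partial w_i},
\qquad D:=\sum_{i=1}^nd_i .
\end{equation}
The same lemma gives $0\le d_i\le1$.

The weights will be $w_i:=\omega(U_i)$, where $U_1,\dots,U_n$ are uniform on $(0,1)$,
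independent of each other and of the data. The symbol ${\mathbb P}$ refers to both the
data and the weights. We call a function \emph{piecewise smooth} if it is locally
Lipschitz and is $C^1$ outside a finite set. The two conditions below involve constants
$A,L,\eta,\kappa,\beta>0$ and $a\in(0,1]$.

\begin{enumerate}
\item[(W)] The functions $\omega:(0,1]\to[0,\infty)$ and $v:[0,1]\to[0,1]$ are piecewise
smooth, with $\omega(1)=0$, $v(0)=0$ and $v(1)=1$. Outside a finite set, $\omega'<0$,
$0\le v'\le A$ and
$$
v(q)\,|\omega'(q)|\le L\bigl(\omega(q)+\eta I\{q>1-a\}\bigr).
$$
\item[(L)] The loss $\varphi:\Reals\to[0,1]$ is nonincreasing and piecewise smooth, with
$\varphi':=0$ at its break points. Wherever $\varphi'\ne0$,
$$
|\varphi'|\,|\ell'|\le\kappa\,\ell''\qquad\mbox{and}\qquad\ell''\le\beta .
$$
\end{enumerate}

The function $v$ plays no role in training. It says how the examples are averaged in the
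formula, and the basic choice is $v(q)=q$. Define the \emph{empirical term} and the
\emph{dimension term}
\begin{equation}\label{terms}
T_\varphi:=\frac1n\sum_{i=1}^nv'(U_i)\,\varphi(m_i),\qquad
D_\varphi:=\sum_{i=1}^nv(U_i)\,|\omega'(U_i)|\,|\varphi'(m_i)|\,
\frac{\partial m_i}{\partial w_i}.
\end{equation}
For $v(q)=q$ we have $T_\varphi=P_n\varphi(y\hat f)$. Finally, put
$$
M:=\max\{A+\kappa L,\ 1/a\},\qquad
\EE:=\bigl\{\beta\eta\,{\rm card}\{i:U_i>1-a\}\le\tau\bigr\},\qquad
t_n:=t+\log(11n).
$$
The event $\EE$ depends only on the weights. For $a=1$ it is the deterministic condition
$n\beta\eta\le\tau$.

\begin{theorem}\label{main}
Assume (\ref{sc}), {\rm(W)} and {\rm(L)}. For every $P$, every $n\ge1$ and every $t>0$,
the probability that $\EE$ occurs and the inequality
\begin{equation}\label{formula}
\Bigl|P\varphi(y\hat f)-T_\varphi-\frac{D_\varphi}n\Bigr|\le
2\sqrt{\frac{A\,T_\varphi\,t_n}{n}}+\frac{2\sqrt{\kappa L\,D_\varphi\,t_n}}{n}
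+\frac{2Mt_n}{n}
\end{equation}
fails is at most $e^{-t}$. Moreover, $0\le D_\varphi\le\kappa L(D+1)$ almost surely on $\EE$.
\end{theorem}

For $v(q)=q$, the first term on the right is of the size of the sampling error of one
fixed classifier on $n$ examples. The other two are small compared with $D_\varphi/n$ once
$D_\varphi$ is large compared with $Mt_n$. If $\hat E:=T_\varphi+D_\varphi/n$ and
$\varepsilon:=Mt_n/n$, then (\ref{formula}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{short}
|P\varphi(y\hat f)-\hat E|\le2\sqrt{\hat E\varepsilon}+2\varepsilon .
\end{equation}

Let $\varphi_\delta$ be the ramp loss, equal to $1$ on $(-\infty,0]$, equal to $0$ on
$[\delta,\infty)$ and linear in between. For the exponential cost $\ell(m)=B^{-1}e^{-Bm}$,
$B>0$, it satisfies (L) with $\kappa=1/(B\delta)$ and $\beta=B$. For the logistic cost
$\ell(m)=B^{-1}\log(1+e^{-Bm})$ it satisfies (L) with $\kappa=2/(B\delta)$ and $\beta=B/4$.

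\begin{corollary}\label{cor}
Assume (\ref{sc}). Let $\ell(m)=B^{-1}e^{-Bm}$ and
\begin{equation}\label{logunif}
w_i=e^{-LU_i}-e^{-L},
\end{equation}
where $L>0$ and $L\ge\log(nB/\tau)$. Fix $\delta>0$ and put $k:=L/(B\delta)$ and
$\varepsilon:=(1+k)t_n/n$. With probability at least $1-e^{-t}$, inequality (\ref{short})
holds for $\varphi=\varphi_\delta$, and
$$
\hat E=P_n\varphi_\delta(y\hat f)+\frac kn\Bigl(\sum_{i:\,0<m_i<\delta}U_id_i+\vartheta\Bigr)
\quad\mbox{for some }\vartheta\in[0,1].
$$
In particular, on the same event,
$$
P\{y\hat f\le0\}\le E^*+2\sqrt{E^*\varepsilon}+2\varepsilon,\qquad
E^*:=P_n\{y\hat f\le\delta\}+\frac{k(D+1)}{n}.
$$
\end{corollary}

The last bound has the form of (\ref{kpl}), with no constant depending on $\HH$. The base
class matters only when one chooses $\tau$. If ${\rm card}(\HH)=N$ and $\pi$ is uniform, the
entropy penalty with $\tau=1/(B\log N)$ never exceeds $\ell(0)$, the cost of a single
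example of unit weight and zero margin. One can then take $L=\log(nB^2\log N)$.

Only about $n/L$ of the weights (\ref{logunif}) are of order one. The first two examples
use milder weights.

\medskip
{\bf Example 1}. Let $w_i=-\log U_i$ be standard exponential, as in the Bayesian bootstrap
\cite{Rubin}, and let $v(q)=q$. Then $v|\omega'|=1$, and
\begin{equation}\label{ij}
\hat E=P_n\varphi(y\hat f)+\frac1n\sum_{i=1}^n|\varphi'(m_i)|\frac{\partial m_i}{\partial w_i}
\end{equation}
is an infinitesimal jackknife estimate. Since $-\log q\ge1-q$, condition (W) holds for every
$L\ge1$ with $A=1$ and $a=\eta=1/L$. Take $L=\max\{1,\sqrt{2\beta n/\tau}\}$. Then $\EE$
occurs whenever at most $2n/L$ of the $U_i$ exceed $1-1/L$. By Chernoff's bound,
(\ref{short}) therefore holds with probability at least $1-e^{-t}-e^{-n/(3L)}$, and
$$
\varepsilon\le(1+\kappa)\,t_n\max\Bigl\{\frac1n,\sqrt{\frac{2\beta}{n\tau}}\Bigr\}.
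$$
So for fixed $\ell$ and $\varphi$ satisfying (L), we have $\hat E-P\varphi(y\hat f)\to0$ in
probability as soon as $n\tau/\log^2n\to\infty$. The convergence is uniform over all $P$ and
all models satisfying (\ref{sc}). Theorem \ref{neg} shows that it fails when $n\tau\log n\to0$.

\medskip
{\bf Example 2}. Let $0<p\le1/3$ and $\eta=\min\{p,\tau/(n\beta)\}$. Let $\log(\omega+\eta)$ be
the piecewise linear function with values $0$, $-p$, $\log\eta$ at the points $0$, $1-p$, $1$.
Each weight then lies in $[1-2p,1]$ with probability at least $1-p$. Condition (W) holds with
$v(q)=q$, $a=1$ and $L=p^{-1}\log(1/\eta)$, and $\EE$ always occurs. Fix $\ell$, $\varphi$ and
$t$, take $p=n^{-1/4}$, and suppose that $\tau\ge n^{-c}$ for some fixed $c$. Then
(\ref{formula}) reads
$$
P\varphi(y\hat f)=P_n\varphi(y\hat f)+(1+o(1))\frac{D_\varphi}n
+O\Bigl(\sqrt{\frac{\log n}n}\Bigr),
$$
although almost all the weights are almost equal to one.

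\medskip
{\bf Example 3}. The weights can be chosen so that the whole dimension $D$ appears with a fixed
coefficient. Suppose that $|f_\lambda|\le1$. Take the exponential cost, let
$\varphi(m)=(1-m)/2$ on $[-1,1]$, and let $v(q)=\min\{1,q/q_0\}$ with $0<q_0\le1$. For any $L>0$ put
$$
\omega(q)=\eta\Bigl(\exp\Bigl\{L\int_q^1\frac{dr}{v(r)}\Bigr\}-1\Bigr),\qquad
\eta=\frac{\tau}{nBe^B}.
$$
Then $A=1/q_0$, $a=1$, $\kappa=1/(2B)$ and $\beta=Be^B$. The inequality in (W) and the first
inequality in (L) are equalities, and $d_i=0$ almost surely when $|m_i|=1$. By (\ref{split}) below,
$$
D_\varphi=\frac{L}{2B}(D+\vartheta),\qquad\vartheta\in[0,1].
$$
Thus, up to this factor and the error in (\ref{formula}), $D/n$ is the amount by which the test
loss exceeds the loss on the heaviest examples.

\medskip
Theorem \ref{main} is derived from an exponential inequality. Put
$$
R_{ij}:=\frac1{|\ell'(m_j)|}\frac{\partial m_i}{\partial w_j},\qquad
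g(q,m):=v(q)\,|\omega'(q)|\,|\varphi'(m)|\,|\ell'(m)|,\qquad
\Gamma:=\diag\bigl(g(U_i,m_i)\bigr),
$$
and
$$
Q:=\diag\bigl(v'(U_i)\varphi(m_i)\bigr)+\Gamma^{1/2}R\,\Gamma^{1/2}.
$$
Note that $\tr Q=nT_\varphi+D_\varphi$.

\begin{theorem}\label{expo}
Assume (\ref{sc}), {\rm(W)} and {\rm(L)}. Almost surely on $\EE$, the matrix $Q$ is symmetric
with eigenvalues in $[0,M]$, and
$$
(\tr Q^2)^{1/2}\le\sqrt{AnT_\varphi}+\sqrt{\kappa LD_\varphi},\qquad
0\le D_\varphi\le\kappa L(D+1).
$$
For every $s$ with $|s|\le1/(2M)$,
\begin{equation}\label{det}
{\mathbb E}\Bigl[I_{\EE}\,\det(I+sQ)\,\exp\{-snP\varphi(y\hat f)\}\Bigr]\le e\sqrt n .
\end{equation}
\end{theorem}

If $\hat f$ does not depend on the data, then $R=0$ and (\ref{det}) reduces to the moment bound
behind Chernoff's inequality. All the effect of training is in the matrix $R$.

Next we consider the zero-error case. Here the factor $L$ disappears from the formula.

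\begin{theorem}\label{zero}
Let $\Omega_0\ge0$ satisfy (\ref{sc}) with constant $1$. Suppose that some $\lambda^*$ has
$\Omega_0(\lambda^*)\le K$ and $yf_{\lambda^*}(x)\ge\delta>0$ $P$-almost surely. Choose any $L$ with
$$
e^{L/4}\ge2n(1+KL^2/\delta^2).
$$
Use the weights (\ref{logunif}), the cost $B^{-1}e^{-Bm}$ with $B=L/\delta$, and the penalty
$\tau\Omega_0$ with $\tau=nBe^{-L}$. Let $D_\delta$ be the sum of $d_i$ over the examples with
$0<m_i<\delta/4$. Then, with probability at least $1-e^{-t}$,
$$
\bigl|nP\varphi_{\delta/4}(y\hat f)-4D_\delta\bigr|\le8\sqrt{D_\delta t_n}+20t_n,
\qquad\mbox{and hence}\qquad
P\{y\hat f\le0\}\le\frac{8D_\delta+24t_n}{n}.
$$
Moreover, $D_\delta\le\min\{D,\ 2KL/\delta^2+1\}$ almost surely.
\end{theorem}

For a class of $N$ base classifiers one can take $K=O(\log N)$, and $L$ logarithmic in $n$, $K$
and $1/\delta$. The second bound on $D_\delta$ then gives the classical order $\log N/(n\delta^2)$
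of \cite{Breiman}, up to the factor $L$. If the sparse rule of Section 4.2 returns a vote with $d$
terms, the first bound gives
$$
P\{y\hat f\le0\}\le\frac{8d+24t_n}{n},
$$
whatever $N$ and $\delta$ are.

The last theorem shows that some weights have to come down to about the level $\tau$.

\begin{theorem}\label{neg}
Let $n\ge2$, $\tau>0$ and $\ell(m)=e^{-m}$. There are a distribution $P$ and a class $\HH$ of $2^n$
binary classifiers for which the following holds, with the penalty $\tau\KL(\lambda\|\pi)$ and uniform
$\pi$. With probability at least $1/4$ over the data, for all weights with $\min_iw_i\ge6\tau\log n$,
$$
\min_im_i\ge1-2n^{-4},\qquad D\le2/n,\qquad d(\hat f;n^{-3})\le1,\qquad
P\{y\hat f\le0\}\ge1/2 .
$$
\end{theorem}

This covers equal weights $w_i=1$ whenever $\tau\le1/(6\log n)$. Standard exponential weights satisfy
the hypothesis with probability $\exp\{-6n\tau\log n\}$. So if $n\tau\log n\to0$, then with probability
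at least $1/4-o(1)$ the estimate (\ref{ij}) for $\varphi_{1/2}$ equals zero while the true loss is at
least $1/2$. The threshold $\tau\approx1/n$ in Example 1 is therefore sharp up to logarithms.

\section{Proofs of the main results}

We use three standard facts about locally Lipschitz maps \cite{EG}. They are differentiable almost
everywhere. The gradient of a locally Lipschitz function vanishes almost everywhere on each of its level
sets, so the chain rule holds almost everywhere for piecewise smooth outer functions. The change of
variables formula holds on every measurable set on which the map is injective.

\medskip
{\bf Proof of Theorem \ref{main}}. We apply Theorem \ref{expo}, which already contains the bounds on
$D_\varphi$. Put $\sigma^2:=n^{-1}\tr Q^2$, so that $\sigma\le M$ on $\EE$. Since $\log(1+x)\ge x-x^2$
for $|x|\le1/2$, on $\EE$ we have
$$
\log\det(I+sQ)\ge sn\hat E-s^2n\sigma^2,\qquad|s|\le1/(2M).
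$$
Fix such an $s$. By (\ref{det}) and Markov's inequality, the probability that $\EE$ occurs and
$$
s\bigl(\hat E-P\varphi(y\hat f)\bigr)>s^2\sigma^2+t_n/n
$$
is at most $e\sqrt n\,e^{-t_n}$. Use this for $s=\pm1/(jM)$ with $j=2,\dots,\lceil\sqrt n\,\rceil+1$.
The total probability is at most $4ene^{-t_n}\le e^{-t}$. On the rest of $\EE$, for all these $j$,
$$
|\hat E-P\varphi(y\hat f)|\le\frac{\sigma^2}{jM}+\frac{jMt_n}{n}.
$$
The value $j=\max\{2,\lceil(\sigma/M)\sqrt{n/t_n}\,\rceil\}$ is in the range, and it makes the right side
at most $2\sigma\sqrt{t_n/n}+2Mt_n/n$. The bound on $\tr Q^2$ now gives (\ref{formula}). \qed

The next lemma contains all that we need about the minimizer. We write
$$
u_i:=w_i|\ell'(m_i)|,\qquad c_i:=w_i\ell''(m_i),\qquad C:=\diag(c_i),
$$
so that $d_i=c_iR_{ii}$.

\begin{lemma}\label{lem}
{\rm(i)} For every $\lambda\in\Lambda$,
\begin{equation}\label{foc}
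\sum_iu_i\bigl(Y_if_\lambda(X_i)-m_i\bigr)+\frac\tau2\|f_\lambda-\hat f\|_\infty^2
\le\Omega(\lambda)-\Omega(\hat\lambda).
\end{equation}
{\rm(ii)} Let $\hat f$ and $\hat f'$ be minimizers for two nonnegative weight vectors $w$ and $w'$ on the
same finite list of examples. With the corresponding $m,u$ and $m',u'$,
\begin{equation}\label{mono}
\sum_j(u_j-u_j')(m_j-m_j')\ge\tau\|\hat f-\hat f'\|_\infty^2 .
\end{equation}
{\rm(iii)} The map $w\mapsto m$ is locally Lipschitz on $(0,\infty)^n$. Wherever it is differentiable, $R$
is symmetric and
\begin{equation}\label{Rineq}
\langle x,Rx\rangle\ge\sum_ic_i(Rx)_i^2+\tau\max_i(Rx)_i^2\qquad\mbox{for all }x\in\Reals^n .
\end{equation}
In particular, $R$ is positive semidefinite, $R_{ii}\le1/\tau$, $0\le d_i\le1$ and $D\le{\rm rank}\,R$.
\end{lemma}

{\bf Proof}. Compare the objective in (\ref{erm}) at $\hat\lambda$ and at $(1-r)\hat\lambda+r\lambda$. Use
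(\ref{sc}), divide by $r$ and let $r\to0$. This gives (\ref{foc}), also when some weights vanish. Writing
(\ref{foc}) for each of two minimizers against the other and adding, we get (\ref{mono}).

To prove (iii), write
$$
u_i-u_i'=(w_i-w_i')|\ell'(m_i)|+w_i'\bigl(|\ell'(m_i)|-|\ell'(m_i')|\bigr).
$$
The product of the last term with $m_i-m_i'$ is nonpositive, because $|\ell'|$ decreases. So (\ref{mono}) yields
\begin{equation}\label{lip}
\tau\|\hat f-\hat f'\|_\infty\le\sum_i|w_i-w_i'|\,|\ell'(m_i)| .
\end{equation}
Hence $m$ is continuous in $w$, and then (\ref{lip}) shows that it is locally Lipschitz.

Let $V(w)$ be the minimum in (\ref{erm}). Then
$$
\sum_i(w_i'-w_i)\ell(m_i')\le V(w')-V(w)\le\sum_i(w_i'-w_i)\ell(m_i),
$$
so $V$ is $C^1$ and $\partial V/\partial w_i=\ell(m_i)$. Where $m$ is differentiable, $V$ is twice
differentiable, and its Hessian has entries $-|\ell'(m_i)|R_{ij}|\ell'(m_j)|$. Therefore $R$ is symmetric.

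Now take $w_j'=w_j+rx_j/|\ell'(m_j)|$. As $r\to0$,
$$
m'-m=rRx+o(r),\qquad u'-u=r(x-CRx)+o(r).
$$
Since $\|\hat f-\hat f'\|_\infty\ge\max_i|m_i-m_i'|$, dividing (\ref{mono}) by $r^2$ gives (\ref{Rineq}).
Taking for $x$ a coordinate vector, we get $R_{ii}\ge(c_i+\tau)R_{ii}^2$. This proves the bounds on $R_{ii}$
and $d_i$. Finally, (\ref{Rineq}) gives $RCR\preceq R$, so the eigenvalues of $R^{1/2}CR^{1/2}$ lie in $[0,1]$.
Its trace is $D$, and hence $D\le{\rm rank}\,R$. \qed

{\bf Proof of Theorem \ref{expo}}. Since $\omega'<0$, the vector $w$ has a density, so $R$ is defined almost
surely. By (W) and (L),
\begin{equation}\label{gbound}
g(q,m)\le\kappa L\bigl(\omega(q)\ell''(m)+\beta\eta I\{1-a<q<1\}\bigr).
\end{equation}

{\it Step 1}. We first establish the properties of $Q$. Write $g_i=g(U_i,m_i)$. On $\EE$, inequalities
(\ref{gbound}) and (\ref{Rineq}) give
$$
\sum_ig_i(Rx)_i^2\le\kappa L\Bigl(\sum_ic_i(Rx)_i^2+\tau\max_i(Rx)_i^2\Bigr)
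\le\kappa L\langle x,Rx\rangle .
$$
Thus the eigenvalues of $R^{1/2}\Gamma R^{1/2}$, which are those of $\Gamma^{1/2}R\,\Gamma^{1/2}$, lie in
$[0,\kappa L]$. Their sum is $D_\varphi$. The other summand of $Q$ has eigenvalues in $[0,A]$, with sum
$nT_\varphi$. So the eigenvalues of $Q$ lie in $[0,M]$, and the triangle inequality for the Frobenius norm gives
the bound on $\tr Q^2$. By (\ref{gbound}) and $R_{ii}\le1/\tau$, on $\EE$ we also have
$$
D_\varphi=\sum_ig_iR_{ii}\le\kappa L(D+1).
$$

\medskip
{\it Step 2}. Fix $s$ with $|s|\le1/(2M)$. Extend $\omega$ by $0$ and $v$ by $1$ to $[1,\infty)$, so that $g=0$
there. For every $m$, the map
$$
q\mapsto p=q+s\,v(q)\varphi(m)
$$
has derivative at least $1-|s|A\ge1/2$. It is an increasing bijection of $(0,\infty)$ that sends $1$ to
$1+s\varphi(m)$. Denote its inverse by $q(p,m)$. This function is monotone in $m$, and
\begin{equation}\label{shift}
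|q(p,m)-q(p,m')|\le\frac{|s|\,|\varphi(m)-\varphi(m')|}{1-|s|A}\le\frac1{2M-A}<a .
\end{equation}
Put
$$
F_p(m):=\omega(q(p,m))\,|\ell'(m)| .
$$
This function of $m$ is locally Lipschitz. For almost every $m$, with $q=q(p,m)$,
$$
F_p'(m)=-\omega(q)\ell''(m)-\frac{s\,g(q,m)}{1+sv'(q)\varphi(m)},
$$
where the last term is read as zero if $q$ is a break point of $\omega$ or $v$. Let $\rho:=\kappa L/(2M-A)$, and
note that $\rho<1/2$. By (\ref{gbound}),
\begin{equation}\label{Fbound}
F_p'(m)\le-(1-\rho)\,\omega(q)\ell''(m)+\rho\beta\eta I\{1-a<q<1\}
\le\rho\beta\eta I\{1-a<q<1\}.
\end{equation}

\medskip
{\it Step 3}. Let $\Xi$ be the set of marked samples $\xi=((z_i,q_i))_{i\le n}$ with $q_i\in(0,1)$ and
$\beta\eta\,{\rm card}\{i:q_i>1-a\}\le\tau$. For $\xi\in\Xi$, let $f_\xi$ be the minimizer for the weights
$\omega(q_i)$, and let $m_\xi(z)=yf_\xi(x)$ for $z=(x,y)$. Define
$$
\Phi(\xi):=\Bigl(\bigl(z_i,\ q_i+s\,v(q_i)\varphi(m_\xi(z_i))\bigr)\Bigr)_{i\le n},\qquad
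W(\xi):=\bigl\{(z,p):0<p<1+s\varphi(m_\xi(z))\bigr\}.
$$
All points of $\Phi(\xi)$ lie in $W(\xi)$. Let $\Pi=((z_j,p_j))_j$ be a finite family of points with $p_j>0$. Say
that $\xi$ \emph{fits} $\Pi$ if the points of $\Pi$ lying in $W(\xi)$ are exactly those of $\Phi(\xi)$, counted with
multiplicity. We claim that
\begin{equation}\label{unique}
\mbox{if $\xi,\xi'\in\Xi$ both fit $\Pi$, then }f_\xi=f_{\xi'} .
\end{equation}

For each point of $\Pi$ put $m_j=m_\xi(z_j)$ and $q_j=q(p_j,m_j)$. Define $m_j'$ and $q_j'$ in the same way from
$\xi'$. We have $q_j<1$ exactly when $(z_j,p_j)\in W(\xi)$, and in that case $(z_j,q_j)$ is the corresponding point
of $\xi$. Otherwise $\omega(q_j)=0$. So $f_\xi$ is the minimizer for the list $(z_j)_j$ with the weights
$\omega(q_j)$, and $u_j=F_{p_j}(m_j)$. The same holds for $\xi'$. By (\ref{mono}),
\begin{equation}\label{compare}
\tau\|f_\xi-f_{\xi'}\|_\infty^2\le\sum_j\bigl(F_{p_j}(m_j)-F_{p_j}(m_j')\bigr)(m_j-m_j').
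\end{equation}

As $m$ runs from $m_j$ to $m_j'$, the value $q(p_j,m)$ runs monotonically from $q_j$ to $q_j'$. Suppose that neither
endpoint lies in $(1-a,1)$. By (\ref{shift}), no intermediate value does, so the $j$-th term of (\ref{compare}) is
nonpositive by (\ref{Fbound}). Since $\xi,\xi'\in\Xi$, there are at most $2\tau/(\beta\eta)$ other indices. By
(\ref{Fbound}), each of them contributes at most $\rho\beta\eta\|f_\xi-f_{\xi'}\|_\infty^2$. The right side of
(\ref{compare}) is thus at most $2\rho\tau\|f_\xi-f_{\xi'}\|_\infty^2$. The norm is finite by (\ref{sc}) and
$2\rho<1$, so (\ref{unique}) follows.

In particular, $\Phi$ is injective on $\Xi$. Indeed, if $\Phi(\xi)=\Phi(\xi')$, then both samples fit
$\Pi=\Phi(\xi)$. Hence $f_\xi=f_{\xi'}$, and the marks $q_i=q(p_i,m_\xi(z_i))$ coincide. Being an injective Borel map
between standard Borel spaces, $\Phi$ has a Borel image and a Borel inverse.

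\medskip
{\it Step 4}. Now let $\Pi$ be a Poisson process on $(S\times\{-1,1\})\times(0,2)$ with intensity measure
$\mu=nP\otimes{\rm Leb}$. Let $\cal N$ be the number of ordered $n$-tuples $\zeta$ of distinct points of $\Pi$ such
that $\zeta\in\Phi(\Xi)$ and no other point of $\Pi$ lies in $W(\Phi^{-1}\zeta)$. For each such tuple,
$\Phi^{-1}\zeta$ fits $\Pi$. By (\ref{unique}), all these tuples have the same region $W$, so they consist of the
same $n$ points. Therefore
$$
{\cal N}\le n!\,.
$$

The Mecke formula \cite[Chapter 4]{LP} states that, for measurable $G\ge0$,
$$
{\mathbb E}\sum_\zeta G(\zeta,\Pi\setminus\zeta)=\int{\mathbb E}\,G(\zeta,\Pi)\,\mu^{\otimes n}(d\zeta),
$$
where the sum is over ordered $n$-tuples of distinct points of $\Pi$. The probability that $\Pi$ has no point in
$W(\xi)$ is $\exp\{-n-snP\varphi(m_\xi)\}$. Writing $\zeta=((z_i,p_i))_{i\le n}$, we obtain
\begin{equation}\label{count}
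n!\ \ge\ {\mathbb E}{\cal N}=n^ne^{-n}\int_{\Phi(\Xi)}
\exp\bigl\{-snP\varphi(m_{\Phi^{-1}\zeta})\bigr\}\,P^{\otimes n}(dz)\,dp .
\end{equation}

\medskip
{\it Step 5}. It remains to change variables from $p$ back to $q$, for fixed $z_1,\dots,z_n$. The map $q\mapsto p$ is
locally Lipschitz on $(0,1)^n$, and it is injective on the section of $\Xi$. Almost everywhere its Jacobian matrix is
$J_0+sJ_1RJ_2$, where
$$
J_0=\diag\bigl(1+sv'(q_i)\varphi(m_i)\bigr),\quad
J_1=\diag\bigl(v(q_i)\varphi'(m_i)\bigr),\quad
J_2=\diag\bigl(\omega'(q_i)|\ell'(m_i)|\bigr).
$$
These matrices are diagonal, $J_0$ is invertible and $J_1J_2=\Gamma$. Since $\det(I+XY)=\det(I+YX)$,
$$
\det(J_0+sJ_1RJ_2)=\det J_0\,\det(I+sJ_0^{-1}\Gamma R)
=\det\bigl(J_0+s\Gamma^{1/2}R\,\Gamma^{1/2}\bigr)=\det(I+sQ).
$$
This is positive on $\Xi$ by Step 1. So the integral in (\ref{count}) equals the expectation in (\ref{det}). The
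inequality $n!\le e\sqrt n\,(n/e)^n$ completes the proof. \qed

{\bf Proof of Corollary \ref{cor}}. We first record an identity that is also used in Example 3 and in Theorem
\ref{zero}. Suppose that $n\beta\eta\le\tau$. For any numbers $b_i\in[0,1]$,
\begin{equation}\label{split}
\sum_{i:\,\varphi'(m_i)\ne0}b_i\,(w_i+\eta)\,\ell''(m_i)R_{ii}
=\sum_{i:\,\varphi'(m_i)\ne0}b_id_i+\vartheta,\qquad\vartheta\in[0,1],
\end{equation}
because $0\le\ell''(m_i)R_{ii}\le\beta/\tau$ for these $i$.

For the weights (\ref{logunif}) take $\eta=e^{-L}$, so that $|\omega'|=L(\omega+\eta)$. Condition (W) holds with
$v(q)=q$ and $A=a=1$. With $\beta=B$ and $\kappa=1/(B\delta)$ we have $n\beta\eta\le\tau$ and $M=1+k$. For
$0<m_i<\delta$,
$$
g_i=kU_i(w_i+\eta)\ell''(m_i).
$$
So the first assertion follows from (\ref{short}) and (\ref{split}). The second follows from
$I\{m\le0\}\le\varphi_\delta(m)\le I\{m\le\delta\}$. \qed

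{\bf Proof of Theorem \ref{zero}}. Comparing the objective at $\hat\lambda$ and at $\lambda^*$, and using $w_i\le1$,
we get
$$
\sum_iw_ie^{-Bm_i}\le ne^{-B\delta}+B\tau K=n(1+B^2K)e^{-L}.
$$
If $U_i\le1/2$, then $w_i\ge e^{-L/2}/2$. For such $i$,
$$
e^{-Bm_i}\le2n(1+B^2K)e^{-L/2}\le e^{-L/4},
$$
that is, $m_i\ge\delta/4$.

Apply Theorem \ref{main} with $\varphi=\varphi_{\delta/4}$, $v(q)=\min\{1,2q\}$, $\eta=e^{-L}$, $a=1$ and $\beta=B$.
Then $n\beta\eta=\tau$, $A=2$, $\kappa L=4$ and $M=6$. By the previous paragraph, $T_\varphi=0$, and $v(U_i)=1$
whenever $\varphi'(m_i)\ne0$. So (\ref{split}) gives $D_\varphi=4(D_\delta+\vartheta)$. Since $t_n\ge2$, inequality
(\ref{formula}) yields
$$
|nP\varphi(y\hat f)-4D_\delta|\le4+8\sqrt{(D_\delta+1)t_n}+12t_n\le8\sqrt{D_\delta t_n}+20t_n .
$$
The bound on the error follows from $8\sqrt{D_\delta t_n}\le4D_\delta+4t_n$.

Clearly $D_\delta\le D$. For the other bound, (\ref{foc}) with $\lambda=\lambda^*$ gives
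$\sum_iu_i(\delta-m_i)\le\tau K$. If $m_i>\delta$, then
$$
u_i(m_i-\delta)\le e^{-L}(m_i-\delta)e^{-B(m_i-\delta)}\le e^{-L}/B=\tau/(nB^2).
$$
Hence
$$
\frac{3\delta}4\sum_{i:\,m_i<\delta/4}u_i\le\tau(K+B^{-2}).
$$
Since $d_i\le c_i/\tau=Bu_i/\tau$ and $L\ge4\log2$, we conclude that
$$
D_\delta\le\frac43\Bigl(\frac{KL}{\delta^2}+\frac1L\Bigr)\le\frac{2KL}{\delta^2}+1 .
$$
\qed

{\bf Proof of Theorem \ref{neg}}. Let $X$ be uniform on ${\mathbb F}_2^n$, let $Y$ be an independent random sign, and
let $\HH$ consist of the $2^n$ parities $x\mapsto(-1)^{\langle b,x\rangle}$. Every $f$ has $P\{yf\le0\}\ge1/2$.

With probability $\prod_{j=1}^n(1-2^{-j})>1/4$, the points $X_i$ form a basis. In that case
$h\mapsto(Y_ih(X_i))_{i\le n}$ is a bijection from $\HH$ onto $\{-1,1\}^n$. By (\ref{foc}), $\hat\lambda$ minimizes
$\tau\KL(\lambda\|\pi)-\sum_iu_iY_if_\lambda(X_i)$, so it is the Gibbs measure
\begin{equation}\label{gibbs}
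\frac{d\hat\lambda}{d\pi}(h)\ \propto\ \exp\Bigl\{\frac1\tau\sum_iu_iY_ih(X_i)\Bigr\}.
\end{equation}
Under this measure the signs $Y_ih(X_i)$ are independent, and
$$
m_i=\tanh\theta_i,\qquad\theta_i:=w_ie^{-m_i}/\tau\ge2\log n .
$$
Each sign equals $-1$ with probability at most $e^{-2\theta_i}\le n^{-4}$. So $m_i\ge1-2n^{-4}$, and one parity has
mass at least $1-n^{-3}$. Differentiating the equation for $m_i$ gives $d_i=(1-d_i)\theta_i/\cosh^2\theta_i$. Therefore
$d_i\le4\theta_ie^{-2\theta_i}\le2e^{-\theta_i}\le2n^{-2}$. \qed

\section{Some applications to learning algorithms}

\subsection{Entropy penalties and empirical closeness}

Let $\pi$ be a probability measure on a class $\HH$ of functions $h:S\to[-1,1]$, with $h(x)$ jointly measurable. Let
$f_\lambda=\int h\,\lambda(dh)$ and $\Omega(\lambda)=\tau\KL(\lambda\|\pi)$, on the set of $\lambda$ where this is finite.
Condition (\ref{sc}) follows from Pinsker's inequality. The minimum is attained because the level sets of the relative
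entropy are weakly compact in $L_1(\pi)$. Koltchinskii \cite{Kol09} studied this penalty for finite $\HH$. If $\HH$
consists of bounded neurons and $\pi$ is Gaussian, (\ref{erm}) is a free energy of the kind that governs noisy gradient
descent on wide two-layer networks \cite{MMN}.

For $h\in\HH$ put ${\bf h}=(Y_ih(X_i))_{i\le n}$. Let $\Sigma$ be the covariance matrix of ${\bf h}$ under $\hat\lambda$,
and let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $C^{1/2}\Sigma C^{1/2}$.

\begin{proposition}\label{entropy}
For the entropy penalty, $R=(\tau I+\Sigma C)^{-1}\Sigma$. For every linear subspace $E\subset\Reals^n$,
$$
D=\sum_j\frac{\mu_j}{\mu_j+\tau}\le\dim E
+\frac1\tau\int\min_{b\in E}\sum_ic_i({\bf h}_i-b_i)^2\,\hat\lambda(dh).
$$
\end{proposition}

{\bf Proof}. By (\ref{gibbs}), $m$ is a smooth function of $u$, with Jacobian matrix $\Sigma/\tau$. Differentiating along
the direction used for (\ref{Rineq}) gives $\tau Rx=\Sigma(x-CRx)$. This proves the formula for $R$, and the formula for
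$D=\tr(CR)$ follows. With $d=\dim E$ we have $D\le d+\tau^{-1}\sum_{j>d}\mu_j$. The last sum is at most the trace of
$C^{1/2}\Sigma C^{1/2}$ on the orthogonal complement of $C^{1/2}E$. Bounding variances by second moments turns this trace
into the integral above. \qed

Suppose that $\HH$ is countable, and compute $d(\hat f;\Delta)$ from the coefficients $\hat\lambda$. Taking for $E$ the
span of the heaviest terms, we get
$$
D\le d(\hat f;\Delta)+\frac\Delta\tau\sum_ic_i .
$$
In the setting of Corollary \ref{cor}, suppose also that $f_\pi=0$. Comparing the objective at $\hat\lambda$ and at $\pi$
shows that $\sum_ic_i\le nB$, and therefore
$$
D\le d\bigl(\hat f;\tau/(nB)\bigr)+1 .
$$
The proposition says more than this. Base classifiers that agree on the sample are counted once. Those that are close on
the sample to a combination of others are charged only for the squared distance.

\subsection{Sparse votes}

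Let $\HH=\{h_1,\dots,h_N\}$ with $|h_j|\le1$ and $N\ge3$. Let $\Lambda$ be the unit ball of $\ell_1^N$ and
$f_\lambda=\sum_j\lambda_jh_j$, so that the model is ${\rm conv}(\HH)$. For $b\ge0$ and $p=1+1/\log N$ put
$$
\Omega(\lambda)=b\|\lambda\|_1+\frac{\tau e^2\log N}{2}\|\lambda\|_p^2 .
$$
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in the norm $\|\cdot\|_p$ \cite{BCL}, and
$\|\lambda\|_1\le e\|\lambda\|_p$. So $\Omega$ is $\tau$-strongly convex in the norm $\|\cdot\|_1$, which implies (\ref{sc}).
For small $\tau$ this is $\ell_1$-regularized boosting with a slight extra penalty, and coefficients can vanish exactly.
For $b=0$, the penalty $\Omega_0=\Omega/\tau$ is at most $4\log N$ on $\Lambda$, so one can take $K=4\log N$ in Theorem
\ref{zero}.

\begin{proposition}\label{sparse}
For almost every $w$, the dimension $D$ is at most the rank of the matrix $(h_j(X_i))$, where $i\le n$ and $j$ runs over
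the indices with $\hat\lambda_j\ne0$. In particular, $D$ is at most the number of terms in the vote.
\end{proposition}

{\bf Proof}. The proof of (\ref{lip}) works with $\|\hat\lambda-\hat\lambda'\|_1$ in place of $\|\hat f-\hat f'\|_\infty$.
So $\hat\lambda$ is locally Lipschitz in $w$, and almost everywhere each vanishing coefficient has zero gradient. At such
a point the range of $R$ lies in the span of the vectors $(Y_ih_j(X_i))_{i\le n}$ with $\hat\lambda_j\ne0$. It remains to use
$D\le{\rm rank}\,R$. \qed

\subsection{Learning curves and margin distributions}

Theorem \ref{main} can be applied to $J$ choices of the cost, the penalty and the loss at once, with the same weights. It
is enough that its conditions hold for each choice and that $t$ be replaced by $t+\log J$. Varying the penalty gives a
two-sided prediction of the test loss along a grid on the regularization path. Shifting the ramp along a grid brackets the
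distribution function of the test margins, at the resolution of the ramp.

The learning curves in \cite{KPL} are indexed by the number of rounds of a greedy algorithm. A greedy step is discontinuous
in the weights, and Lemma \ref{lem} does not apply to it. We do not know whether a formula like (\ref{formula}), with an
extra term for the jumps, holds for AdaBoost itself.

\end{document}
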